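\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

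\begin{document}

\title[Sharp rates of policy iteration]{Sharp convergence rates of policy iteration for nonconvex viscous Hamilton--Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider policy iteration (PI) on an explicit monotone space-time scheme for nonconvex viscous Hamilton--Jacobi equations with bounded data and a diagonal, uncontrolled, possibly degenerate diffusion.
We show that the error after $n\geq4\kappa$ iterations is at most $C(4e\kappa/n)^{n/2}e^{\sqrt{\kappa n}+\kappa/2}$, where $\kappa$ measures the controlled drift against the diffusion of the scheme, and that the constant $4e$ is optimal.
For given bounds on the drift and the diffusion, we also prove matching upper and lower bounds on the worst-case error, for every $n$ and every admissible mesh.
Finally, for Lipschitz data and artificial viscosity of order $h$, we obtain the optimal discretization error $O(h^{1/2})$ without convexity or ellipticity.
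The exponents previously known in this setting were below $1/8$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Settings}
This paper determines how fast policy iteration (PI) converges, and how accurate its limit is, for a finite difference approximation of the problem
\begin{equation}\label{HJ}
\begin{cases}
\partial_t v+H(t,x,\nabla v)+\frac12\sum_{i=1}^d\Sigma_i(t,x)\,\partial_{x_i}^2v=0\qquad&\text{in }(0,T)\times\R^d,\\
v(T,\cdot)=g&\text{on }\R^d.
\end{cases}
\end{equation}
The coefficients $\Sigma_i=\sigma_i^2$ are allowed to vanish, and
\[
H(t,x,p):=\max_{b\in B}\min_{a\in A}L(t,x,p)(a,b),\qquad
L(t,x,p)(a,b):=c(t,x,a,b)+p\cdot f(t,x,a,b).
\]
Thus $H$ need not be convex or concave in $p$.
Equation \eqref{HJ} is the Isaacs equation of a zero-sum game with drift $f$, noise $\sigma={\rm diag}(\sigma_1,\dots,\sigma_d)$, running cost $c$ and terminal cost $g$; see \cite{FS}.

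Our standing assumptions are that $A,B$ are compact subsets of Euclidean spaces, that $c,f,\sigma,g$ are bounded, and that $c,f$ are continuous in $(a,b)$.
Vectors are measured in the Euclidean norm, and we put
\[
C_0:=\|g\|_\infty+T\|c\|_\infty .
\]

\subsection{Discrete space-time schemes}
We use the scheme of Guo, Tran and Zhang \cite{GTZ}.
Let $\tau,h\in(0,1)$ with $K:=T/\tau\in\N$, and let $\Omega:=\{0,\tau,\dots,T\}\times h\Z^d$.
The supremum norm over $\Omega$ is written $\|\cdot\|_\Omega$.
Set
\begin{gather*}
\partial_t^\tau U(t,x):=\frac{U(t,x)-U(t-\tau,x)}{\tau},\qquad
\nabla_i^hU(x):=\frac{U(x+he_i)-U(x-he_i)}{2h},\\
\Delta_i^hU(x):=\frac{U(x+he_i)-2U(x)+U(x-he_i)}{h^2}.
\end{gather*}
Given an artificial viscosity $\nu_h\geq0$, let $\Sigma_i^h:=\Sigma_i+\nu_h$.
The scheme is monotone under the condition
\begin{equation}\label{M}
h|f_i(t,x,a,b)|\leq\Sigma_i^h(t,x)\quad(1\leq i\leq d),\qquad
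\tau\sum_{i=1}^d\Sigma_i^h(t,x)\leq h^2\qquad\text{on }\Omega\times A\times B.
\end{equation}
The discrete solution $V=V^{\tau,h}$ is defined by
\begin{equation}\label{D}
\partial_t^\tau V+H(t,x,\nabla^hV)+\frac12\sum_{i=1}^d\Sigma_i^h\Delta_i^hV=0\quad\text{in }\Omega\cap\{t\geq\tau\},\qquad V(T,\cdot)=g.
\end{equation}

PI starts from an arbitrary map $(\alpha_0,\beta_0):\Omega\to A\times B$.
For $n\geq0$, the evaluation step computes $V_n=V_n^{\tau,h}$ from the linear problem
\begin{equation}\label{PE}
\partial_t^\tau V_n+L(t,x,\nabla^hV_n)(\alpha_n,\beta_n)+\frac12\sum_{i=1}^d\Sigma_i^h\Delta_i^hV_n=0\quad\text{in }\Omega\cap\{t\geq\tau\},\qquad V_n(T,\cdot)=g.
\end{equation}
The improvement step then selects, at each grid point,
\begin{equation}\label{PI}
\beta_{n+1}\in\argmax_{b\in B}\,\min_{a\in A}L(t,x,\nabla^hV_n)(a,b),\qquad
\alpha_{n+1}\in\argmin_{a\in A}L(t,x,\nabla^hV_n)(a,\beta_{n+1}).
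\end{equation}
Ties may be broken in any way. Any sequence so obtained is called a \emph{run} of PI.

\subsection{Main results}
Suppose that $\Sigma_i^h\geq\lambda>0$.
Under \eqref{M} and further restrictions on $\tau$, it was shown in \cite[Theorem 1.1]{GTZ} that
\begin{equation}\label{old}
\|V_n-V\|_\Omega^2\leq Ce^{CT/\lambda}\,2^{-n}.
\end{equation}
Our first theorem replaces \eqref{old} by a superexponential bound, in which ellipticity is replaced by the following condition.
We say that $\kappa>0$ is \emph{admissible} if there is a reference drift $\bar f:\Omega\to\R^d$, with $h|\bar f_i|<\Sigma_i^h$ for all $i$, such that
\begin{equation}\label{kappa}
T\sum_{i=1}^d\frac{\Sigma_i^h\,(f_i-\bar f_i)^2}{(\Sigma_i^h)^2-h^2\bar f_i^{\,2}}\leq\kappa\qquad\text{on }\Omega\times A\times B.
\end{equation}
If $\Sigma_i^h\geq\lambda>0$ and $\|f\|_\infty\leq F$ with $F>0$, the choice $\bar f=0$ shows that $\kappa=F^2T/\lambda$ is admissible.

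\begin{theorem}\label{T1}
Assume \eqref{M}, and let $\kappa$ be admissible. Then every run of PI satisfies
\begin{equation}\label{main-s}
\|V_n-V\|_\Omega\leq3C_0\,s^{-n}e^{\kappa(1+2s)^2/2}\qquad\text{for all }n\geq0\text{ and }s\geq1.
\end{equation}
In particular,
\begin{equation}\label{main}
\|V_n-V\|_\Omega\leq3C_0\Big(\frac{4e\kappa}{n}\Big)^{n/2}e^{\sqrt{\kappa n}+\kappa/2}\qquad\text{for all }n\geq4\kappa.
\end{equation}
\end{theorem}

For a degenerate diffusion with $\nu_h$ of order $h$, the prefactor in \eqref{old} grows like $e^{C/h}$.
Theorem \ref{T1} removes this growth when the players act only through the directions of the noise.

\begin{corollary}\label{C1}
Assume \eqref{M}, and suppose that $f=f^0(t,x)+\sigma(t,x)\phi(t,x,a,b)$ with $f^0$ and $\phi\not\equiv0$ bounded.
If $\nu_h>0$ and $\nu_h\geq2h\|f^0\|_\infty$, then \eqref{main-s} and \eqref{main} hold with $\kappa=\frac43T\|\phi\|_\infty^2$.
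These bounds do not depend on $\tau$ or $h$, however degenerate $\sigma$ may be.
\end{corollary}

We next address optimality. Fix $d,T,\tau,h$ and numbers $F,\lambda>0$ with
\begin{equation}\label{mesh}
hF\leq\lambda,\qquad d\lambda\tau\leq h^2 .
\end{equation}
Let $\cE_n$ be the supremum of $\|V_n-V\|_\Omega$ over all runs of PI, and over all control sets and data such that \eqref{M} holds, $\|f\|_\infty\leq F$, $\Sigma_i^h\geq\lambda$ and $C_0\leq1$.

\begin{theorem}\label{T2}
Let $\kappa:=F^2T/\lambda$.
\begin{itemize}
\item[(a)] Assume \eqref{mesh}, and put
\[
q_n:=\min\Big\{\sqrt{\frac\kappa n},\ \frac{FT}{hn}\Big\}.
\]
Then $\cE_n=0$ for $n\geq T/\tau$. With an absolute constant $\gamma_0\in(0,1)$,
\[
\gamma_0\min\{1,\gamma_0q_n\}^n\leq\cE_n\leq3\min\{1,7\sqrt d\,q_n\}^n\qquad\text{for }1\leq n<T/\tau.
\]
The lower bound is realized by games with finite control sets, depending on $n$ and on the mesh, in which each of the first $n$ improvement steps has a unique outcome.

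\item[(b)] Let $d=1$, $\Sigma_1\equiv\lambda$ and $\nu_h=0$.
There is a game with real analytic data and $\|f\|_\infty=F$, together with a constant initial policy and a rule for breaking ties, all independent of $n,\tau,h$, such that
\[
\liminf_{h\to0,\ \lambda\tau\leq h^2}\|V_n-V\|_\Omega\geq\Big(\frac{4e\kappa}{n}\Big)^{n/2}e^{-C\sqrt n}
\]
for all large $n$, where $C=C(F,T,\lambda)$.
\end{itemize}
\end{theorem}

\begin{remark}
By part (b), neither the exponent $n/2$ nor the constant $4e$ in \eqref{main} can be improved.

Part (a) describes the worst case at every stage of the iteration.
The error stays of order one for $n\leq\gamma_0^2\kappa$.
Up to constants raised to the power $n$, it then behaves like $(\kappa/n)^{n/2}$ until $n=\lambda T/h^2$, and like $(FT/(hn))^n$ until it vanishes at $n=T/\tau$.
In particular, without a structural hypothesis such as the one in Corollary \ref{C1}, a prefactor that is exponential in $1/\lambda$ cannot be avoided in \eqref{old}.
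\end{remark}

Let us place these results in the literature.
PI is due to Howard \cite{Howard}.
For convex problems, geometric rates were proved in \cite{KSS} for non-degenerate diffusions, and in \cite{TTZ} for first-order equations discretized with artificial viscosity.
The nonconvex case was treated in \cite{GTZ}, and later in \cite{YGK,YK} in connection with neural solvers.
For smooth nonconvex Hamiltonians and non-degenerate diffusion, \cite{GGKTZ} gives a global geometric rate and a local quadratic rate; see also \cite{MWZ} for entropy-regularized problems.
Theorem \ref{T2}(b) rules out a mesh-independent quadratic rate under our hypotheses.

Factorial bounds have appeared before in related settings.
Hutzenthaler, Kruse and Nguyen \cite{HKN} proved that Picard iterations for backward stochastic differential equations converge at a square-root factorial speed, and showed by a linear example that this speed is sharp.
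Estimates with factorial weights, for first-order Bellman equations at a fixed $h$, are given in \cite{KKCK}.
An upper bound of the form $(C/n)^{n/2}$, with $C$ depending on the ellipticity, can also be extracted from weighted estimates with a free contraction factor, such as the $L^2$ estimate of \cite[Theorem 3.6]{YK} for the continuous equation.
What is new in Theorems \ref{T1} and \ref{T2} is the exact constant, the replacement of ellipticity by \eqref{kappa}, and the two-sided bound for all $n$ and all meshes.

As in \cite[Lemma 3.1]{GTZ}, we control discrete gradients by the dissipation of the squared error.
We apply this idea to all the iterates at once.
The errors are collected in one weighted vector, whose length grows by an explicit factor at each time step.
This requires nothing beyond \eqref{M} and loses nothing in the leading constant.
For the lower bounds, a max-min representation in the manner of Evans and Souganidis \cite{ES} embeds Picard-type iterations in PI, which lets us use linear examples as in \cite{HKN}.
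The initial range $n\lesssim\kappa$ is handled by a nonlinear perturbation of the Hamiltonian that the first $n$ iterates never see.

\medskip

Our last theorem concerns the discretization error. Here we assume that
\begin{equation}\label{R}
|\psi(t,x,a,b)-\psi(s,y,a,b)|\leq C_1\big(|t-s|^{1/2}+|x-y|\big)\quad\text{for }\psi=c,f,\sigma,\qquad\Lip(g)\leq C_1 .
\end{equation}
Then \eqref{HJ} has a unique bounded continuous viscosity solution $v$; see \cite{CIL,FS}.

\begin{theorem}\label{T3}
Assume \eqref{M}, \eqref{R} and $\nu_h\leq1$.
\begin{itemize}
\item[(a)] If $\Sigma_i\geq c_0>0$ for all $i$ and $\|g\|_{C^3}<\infty$, then
\[
\|V-v\|_\Omega\leq C(h+\nu_h).
\]
\item[(b)] With no further assumption on $\Sigma$ or $g$,
\[
\|V-v\|_\Omega\leq C(h+\tau+\nu_h)^{1/2}.
\]
\end{itemize}
The constant $C$ depends only on $d$, $T$, $C_1$ and the bounds on $c,f,\sigma,g$, and in {\rm(a)} also on $c_0$ and $\|g\|_{C^3}$.
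\end{theorem}

\begin{remark}
In (a) one may take $\nu_h=0$ for small $h$, which gives $O(h)$.
In (b) one may take $\nu_h=Nh$ with a fixed $N>\|f\|_\infty$. Then \eqref{M} forces $\tau\leq h/(dN)$, and the error is $O(h^{1/2})$.
Both orders are optimal under the stated hypotheses; see Examples \ref{E1} and \ref{E2}.
The corresponding rates in \cite[Theorem 1.3]{GTZ} are $O(h^{\alpha/2})$ and $O(h^{2\alpha/(9+7\alpha)})$ for $\alpha\in(0,1)$, both with $g\in C^3$.
Their exponents are below $1/2$ and $1/8$, respectively.

If the hypotheses of Corollary \ref{C1} also hold and $\nu_h=Nh$, then $\|V_n-v\|_\Omega=O(h^{1/2})$ after $O(|\log h|/\log|\log h|)$ iterations.
\end{remark}

The order $1/2$ was known for first-order equations \cite{CL} and for degenerate Bellman equations \cite{Krylov05,DK}, where the proofs rely on convexity.
Without convexity, algebraic rates were obtained under uniform ellipticity in \cite{CS,Turanova,Krylov14}, for special Isaacs equations in \cite{Jakobsen}, and for nonlocal equations of order less than two in \cite{BCJ}.
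For \eqref{HJ} with a degenerate diffusion and a nonconvex $H$, we know of no published estimate better than that of \cite{GTZ}.

The loss in \cite{GTZ} comes from regularizing the solution by convolution.
Our proof of (b) uses no quantitative regularity of the solution.
We propagate an inequality of the form $|V(t,x)-v(t,y)|\leq\Lambda(|x-y|^2+\delta)$ over time blocks of length about $\delta=h+\tau+\nu_h$.
On each block, both equations are linearized at the slope of the quadratic penalty.
This is a version of the extremal shift of Krasovskii and Subbotin \cite{KS}, which Averboukh \cite{Averboukh} used to compare stochastic games.
After the linearization, only the laws of the endpoints of a Markov chain and of a diffusion need to be compared, and these may be coupled in any way, adapted or not.
We bound their Wasserstein distance by a Lindeberg argument, following the strategy of Zhai \cite{Zhai}, with a one-step estimate that is uniform in the degeneracy and costs no logarithm.
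Wasserstein bounds for random walks were applied to semilinear heat equations in \cite{BGGL}.

\subsection*{Organization of the paper}
Section \ref{S2} records the Markov structure of the scheme and a variance inequality.
Theorems \ref{T1} and \ref{T2} are proved in Sections \ref{S3} and \ref{S4}.
Section \ref{S5} contains the proof of Theorem \ref{T3} and the examples showing that it is sharp.

\section{Preliminaries}\label{S2}

We assume \eqref{M} from now on.
Let $\cC(t,x)$ be the convex hull of $f(t,x,A,B)$.
For $(t,x)\in\Omega$ and $\mu\in\R^d$ with $h|\mu_i|\leq\Sigma_i^h(t,x)$ for all $i$, in particular for $\mu\in\cC(t,x)$, define
\[
P^\mu U(x):=U(x)+\tau\mu\cdot\nabla^hU(x)+\frac\tau2\sum_{i=1}^d\Sigma_i^h(t,x)\Delta_i^hU(x).
\]
Then $P^\mu U(x)=\E\,U(x+\xi)$, where the random vector $\xi$ has the law
\begin{equation}\label{step}
\Prob(\xi=\pm he_i)=\frac{\tau}{2h^2}(M_i\pm h\mu_i),\qquad\Prob(\xi=0)=1-\frac\tau{h^2}\sum_{i=1}^dM_i,
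\end{equation}
with $M_i=\Sigma_i^h(t,x)$. Note that $\E\xi=\tau\mu$ and $\E|\xi|^2=\tau\sum_iM_i$.

Let $c_n,f_n$ be the values of $c,f$ at $(t,x,\alpha_n,\beta_n)$.
Let $c_*,f_*$ be their values at a pair of controls for which $L(t,x,\nabla^hV)=H(t,x,\nabla^hV)$.
Equations \eqref{D} and \eqref{PE} read
\begin{equation}\label{rec}
V(t-\tau,x)=P^{f_*}V(t,\cdot)(x)+\tau c_*,\qquad V_n(t-\tau,x)=P^{f_n}V_n(t,\cdot)(x)+\tau c_n .
\end{equation}
Hence $\|V\|_\Omega\leq C_0$ and $\|V_n\|_\Omega\leq C_0$.

\begin{lemma}\label{L:lin}
For all $t,x,p,q$ there is $\mu\in\cC(t,x)$ with $H(t,x,p)-H(t,x,q)=\mu\cdot(p-q)$.
\end{lemma}

\begin{proof}
The left side lies between the minimum and the maximum of $f(t,x,a,b)\cdot(p-q)$ over $A\times B$.
\end{proof}

\begin{lemma}\label{L:comp}
Let $T_0$ be a grid time. Suppose that $U(T_0,\cdot)\leq V(T_0,\cdot)$ and
\[
\partial_t^\tau U+H(t,x,\nabla^hU)+\frac12\sum_{i=1}^d\Sigma_i^h\Delta_i^hU\geq0\qquad\text{in }\Omega\cap\{\tau\leq t\leq T_0\}.
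\]
Then $U\leq V$ in $\Omega\cap\{t\leq T_0\}$. The same holds with the three inequalities for $U$ reversed.
\end{lemma}

\begin{proof}
By Lemma \ref{L:lin}, $(U-V)(t-\tau,x)\leq P^\mu(U-V)(t,\cdot)(x)$ for some $\mu\in\cC(t,x)$. The claim follows by backward induction on $t$.
\end{proof}

The next lemma explains the form of \eqref{kappa}.

\begin{lemma}\label{L:var}
Assume \eqref{kappa}, fix $(t,x)\in\Omega$, and let $\bar P:=P^{\bar f(t,x)}$. For every $\mu\in\cC(t,x)$ and every $U$,
\[
|P^\mu U(x)-\bar PU(x)|^2\leq\frac\kappa K\Big(\bar P(U^2)(x)-\big(\bar PU(x)\big)^2\Big).
\]
\end{lemma}

\begin{proof}
We have
\[
P^\mu U(x)-\bar PU(x)=\sum_{i,\pm}\pm\frac{\tau(\mu_i-\bar f_i)}{2h}\big(U(x\pm he_i)-\bar PU(x)\big).
\]
Apply the Cauchy--Schwarz inequality with the weights $\frac\tau{2h^2}(\Sigma_i^h\pm h\bar f_i)$, which are transition probabilities of $\bar P$.
The square of the sum is at most the variance of $U$ under $\bar P$, multiplied by
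\[
\sum_{i,\pm}\frac{\tau(\mu_i-\bar f_i)^2}{2(\Sigma_i^h\pm h\bar f_i)}
=\tau\sum_{i=1}^d\frac{\Sigma_i^h(\mu_i-\bar f_i)^2}{(\Sigma_i^h)^2-h^2\bar f_i^{\,2}}.
\]
This expression is convex in $\mu$, so \eqref{kappa} bounds it by $\tau\kappa/T=\kappa/K$ on $\cC(t,x)$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}

Put $w_0:=V$ and $w_{j+1}:=V_j-V$ for $j\geq0$.
Including $V$ as the first member of this sequence saves a separate estimate of the initial error.

\begin{lemma}\label{L:rec}
Let $(t,x)\in\Omega$ with $t\geq\tau$. There are $\mu_j\in\cC(t,x)$, $j\geq1$, such that
\begin{align}
w_0(t-\tau,x)&=P^{f_*}w_0+\tau c_*,\notag\\
w_1(t-\tau,x)&=P^{f_0}w_1+(P^{f_0}-P^{f_*})w_0+\tau\big(c(t,x,\alpha_0,\beta_0)-c_*\big),\notag\\
w_{j+1}(t-\tau,x)&=P^{f_j}w_{j+1}+(P^{\mu_j}-P^{f_j})w_j\qquad(j\geq1),\label{rec-w}
\end{align}
where the right sides are evaluated at $(t,x)$.
\end{lemma}

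\begin{proof}
The first two identities follow from \eqref{rec}.
For $j\geq1$, \eqref{PI} gives
\[
L(t,x,\nabla^hV_{j-1})(\alpha_j,\beta_j)=H(t,x,\nabla^hV_{j-1}).
\]
By Lemma \ref{L:lin}, there is $\mu_j\in\cC(t,x)$ such that
\begin{align*}
L(t,x,\nabla^hV_j)(\alpha_j,\beta_j)-H(t,x,\nabla^hV)
&=f_j\cdot\nabla^h(V_j-V_{j-1})+\mu_j\cdot\nabla^h(V_{j-1}-V)\\
&=f_j\cdot\nabla^hw_{j+1}+(\mu_j-f_j)\cdot\nabla^hw_j .
\end{align*}
Subtracting \eqref{D} from \eqref{PE} gives \eqref{rec-w}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $n\geq0$ and $s\geq1$. Let $\eta:=\sqrt{\kappa/K}$ and
\[
W(t,x):=\Big(\sum_{j=0}^{n+1}s^{2j}w_j(t,x)^2\Big)^{1/2}.
\]
At a point $(t,x)\in\Omega$ with $t\geq\tau$, let $m_j:=\bar Pw_j$ and $z_j:=(\bar P(w_j^2)-m_j^2)^{1/2}$, and put $z_{-1}:=0$.
By Lemma \ref{L:var}, $|P^\mu w_j-m_j|\leq\eta z_j$ for all $\mu\in\cC(t,x)$.
Lemma \ref{L:rec} therefore yields
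\[
|w_j(t-\tau,x)|\leq|m_j|+\eta z_j+2\eta z_{j-1}+\tau\|c\|_\infty\big(\mathbf 1_{j=0}+2\cdot\mathbf 1_{j=1}\big).
\]
Multiply by $s^j$ and take the Euclidean norm over $0\leq j\leq n+1$.
Let $\mathbf m$ and $\mathbf z$ be the norms of $(s^jm_j)_j$ and $(s^jz_j)_j$ over this range, so that $\mathbf m^2+\mathbf z^2=\bar P(W^2)$. Then
\begin{align*}
W(t-\tau,x)&\leq\mathbf m+\eta(1+2s)\,\mathbf z+3s\tau\|c\|_\infty\\
&\leq\big(1+\eta^2(1+2s)^2\big)^{1/2}\sup_{y\in h\Z^d}W(t,y)+3s\tau\|c\|_\infty .
\end{align*}
We iterate this at most $K$ times, starting from $W(T,\cdot)=|g|$. Since $K\eta^2=\kappa$,
\[
s^{n+1}\|V_n-V\|_\Omega\leq\|W\|_\Omega\leq e^{\kappa(1+2s)^2/2}\big(\|g\|_\infty+3sT\|c\|_\infty\big)\leq3sC_0\,e^{\kappa(1+2s)^2/2}.
\]
This is \eqref{main-s}.
For $n\geq4\kappa$ take $s=\sqrt{n/(4\kappa)}$. Then $\kappa(1+2s)^2=(\sqrt\kappa+\sqrt n)^2$, and \eqref{main} follows.
\end{proof}

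\begin{proof}[Proof of Corollary \ref{C1}]
Take $\bar f=f^0$. Then $\Sigma_i^h>0$, $h|\bar f_i|\leq\Sigma_i^h/2$ and $(f_i-\bar f_i)^2\leq\Sigma_i^h\phi_i^2$.
Hence the $i$-th summand in \eqref{kappa} is at most $\frac43\phi_i^2$.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S4}

In this section $\kappa=F^2T/\lambda$.

\subsection{The upper bound in part (a)}
We have $\cE_n\leq2$ by \eqref{rec}.
If $n\geq4\kappa$, then $\sqrt{\kappa n}+\kappa/2\leq5n/8$. Since $2e^{9/8}<7$, \eqref{main} gives
\[
\cE_n\leq3\big(7\sqrt{\kappa/n}\big)^n .
\]
For $1\leq n<4\kappa$, this inequality follows from $\cE_n\leq2$.

Next, let $\eps_n(k):=\sup_x|V_n-V|(T-k\tau,x)$ and $\vartheta:=2\sqrt d\,F\tau/h$.
By \eqref{rec-w},
\[
\eps_n(k+1)\leq\eps_n(k)+\vartheta\,\eps_{n-1}(k)\qquad(n\geq1).
\]
Moreover, $\eps_n(0)=0$ for all $n\geq0$, and $\eps_0(k)\leq2$.
Induction on $k$ gives $\eps_n(k)\leq2\binom{k-1}{n}\vartheta^n$ for $1\leq k\leq K$.
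Hence $\cE_n=0$ for $n\geq K$, and
\[
\cE_n\leq2\Big(\frac{eK\vartheta}{n}\Big)^n=2\Big(\frac{2e\sqrt d\,FT}{hn}\Big)^n\qquad(n\geq1).
\]
Together, these estimates give the upper bound.

\subsection{The lower bound in part (a)}
Since the data may be taken independent of $x_2,\dots,x_d$, it suffices to treat $d=1$.
We take $\Sigma^h\equiv\lambda$ and $g=0$. By \eqref{mesh}, condition \eqref{M} holds whenever $\|f\|_\infty\leq F$.

\begin{lemma}\label{L:game}
Let $B\subset[-1,1]$ be finite. Let $G:\Omega\times[-1,1]\to[-F,F]$ be Lipschitz in its last variable with constant $F/2$.
There is a game with control sets $A=\{-1,0,1\}$ and $B$, and with $\|f\|_\infty=F$ and $\|c\|_\infty\leq3F$, such that for all $(t,x)\in\Omega$ and $p\in B$:
\begin{itemize}
\item[(i)] $H(t,x,p)=G(t,x,p)$;
\item[(ii)] at the gradient $p$, the improvement step has the unique outcome $(\alpha,\beta)=(0,p)$;
\item[(iii)] $L(t,x,q)(0,p)=G(t,x,p)$ for all $q\in\R$.
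\end{itemize}
\end{lemma}

\begin{proof}
Choose $\eta\in(0,F)$ with $\eta<\frac F2|b-b'|$ for all distinct $b,b'\in B$. Set
\[
f:=Fa,\qquad c:=G(t,x,b)-Fab+\eta|a| .
\]
Then (iii) holds, and
\[
\min_aL(t,x,p)(a,b)=G(t,x,b)+\min\{0,\eta-F|p-b|\}.
\]
For $b=p$, the minimum equals $G(t,x,p)$ and is attained only at $a=0$.
For $b\in B\setminus\{p\}$, it is at most $G(t,x,p)+\eta-\frac F2|p-b|<G(t,x,p)$.
\end{proof}

We now construct the iterates. Let $\mu>0$, and let $\theta\in(0,\pi/2]$ be a rational multiple of $\pi$. Put
\[
r:=\frac{\lambda\tau}{h^2}(1-\cos\theta)\in(0,1],\qquad
\omega:=\frac{\mu\tau\sin\theta}{hr}=\frac{\mu h}{\lambda}\cot\frac\theta2,\qquad
\zeta(x):=e^{\ii(\theta x/h+\pi/4)} .
\]
Since $1-\cos\theta\leq\sin^2\theta\leq2(1-\cos\theta)$,
\begin{equation}\label{omega}
\frac\mu F\sqrt{\frac{\kappa}{Kr}}\leq\omega\leq\frac\mu F\sqrt{\frac{2\kappa}{Kr}} .
\end{equation}
Let $S_k$ be a binomial random variable with parameters $k$ and $r$. For $t=T-k\tau$, define
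\begin{align*}
U_j(t,x)&:=\frac{\mu T}{Kr}\,\Prob(S_k>j)\re\big[(\ii\omega)^j\zeta(x)\big]&&(j\geq0),\\
p_j(t,x)&:=\Prob(S_k>j)\re\big[(\ii\omega)^{j+1}\zeta(x)\big]&&(j\geq-1).
\end{align*}
We have $\nabla^h\zeta=\ii h^{-1}(\sin\theta)\zeta$ and $\frac{\lambda\tau}2\Delta^h\zeta=-r\zeta$. Also,
\[
\Prob(S_{k+1}>j)=(1-r)\Prob(S_k>j)+r\,\Prob(S_k>j-1).
\]
Therefore, for $j\geq0$,
\begin{equation}\label{picard}
\nabla^hU_j=p_j,\qquad\partial_t^\tau U_j+\mu p_{j-1}+\frac\lambda2\Delta^hU_j=0,\qquad U_j(T,\cdot)=0 .
\end{equation}
Each $p_j$ is periodic in $x$, so it takes finitely many values. These lie in $[-1,1]$ if $\omega\leq1$.

Suppose that $\omega\leq1$, that $B$ contains $0$ and all values of $p_{-1},\dots,p_{n-1}$, and that
\begin{equation}\label{blind}
G(t,x,p_j(t,x))=\mu\,p_j(t,x)\quad\text{on }\Omega\qquad\text{for }-1\leq j\leq n-1 .
\end{equation}
Start PI for the game of Lemma \ref{L:game} from $(\alpha_0,\beta_0)=(0,p_{-1})$.
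By that lemma, \eqref{picard} and induction, the first $n$ improvement steps have unique outcomes, and $V_j=U_j$ for $0\leq j\leq n$.

Dividing $c$ by $3FT$ divides $V_j$ and $V$ by the same number, leaves the policies unchanged, and achieves $C_0\leq1$.
So it is enough to bound $\|V_n-V\|_\Omega/(FT)$ from below.
Fix $1\leq n<K$ and put $m:=n+1$.

\medskip
\noindent\emph{Case 1: $m\geq10^{-4}\kappa$.}
Let $N_*:=\lambda T/h^2$. Then $Kr=N_*(1-\cos\theta)$, and $N_*\geq\kappa$ by \eqref{mesh}. Choose $\theta$ so that
\[
\tfrac12\min\{m,N_*\}\leq Kr\leq\min\{m,N_*\},
\]
and take $\mu:=F/200$ and $G(t,x,p):=\mu p$.
Since $Kr\geq\frac12\,10^{-4}\kappa$, \eqref{omega} gives $\omega\leq1$.
Condition \eqref{blind} is obvious, and $V=0$ because $H(t,x,0)=0$.
As $r\leq m/K\leq1$,
\[
\Prob(S_K>n)\geq\binom Kmr^m\Big(1-\frac mK\Big)^{K-m}\geq\Big(\frac{Kr}{em}\Big)^m .
\]
By \eqref{omega} and the identity $\sqrt{\kappa N_*}=FT/h$,
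\[
\frac{\omega Kr}{m}\geq\frac{\sqrt{\kappa Kr}}{200\,m}\geq\frac{q_m}{200\sqrt2}\geq\frac{q_n}{600}.
\]
Using $|\re[\ii^n\zeta(0)]|=1/\sqrt2$ and $m\leq2^n$, we conclude that
\[
|V_n(0,0)-V(0,0)|\geq\frac{\mu T}{\sqrt2\,em}\Big(\frac{\omega Kr}{em}\Big)^n\geq\frac{FT}{200\sqrt2\,e}\Big(\frac{q_n}{1200\,e}\Big)^n .
\]

\medskip
\noindent\emph{Case 2: $m<10^{-4}\kappa$.}
Set
\[
\ell:=\Big\lceil\frac{4\lambda}{hF}\Big\rceil\leq\frac{5\lambda}{hF},\qquad\theta:=\frac\pi{2\ell},\qquad\mu:=\frac\lambda h\tan\frac\theta2 .
\]
Then $\omega=1$. From $\frac\pi{4\ell}\leq\tan\frac\theta2\leq\frac1\ell$ we get $F/7\leq\mu\leq F/4$. Hence \eqref{omega} gives
\begin{equation}\label{Kr}
Kr\geq\kappa/49\geq200\,m\geq400 .
\end{equation}
Let $T_0:=\lfloor K/2\rfloor\tau\geq T/3$.
If $t=T-k\tau\leq T_0$, then $kr\geq100\,m$. Chebyshev's inequality then shows that $\Prob(S_k>j)\geq1/2$ for all $j\leq n$.

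Let $E:=\{x\in h\Z:{\rm dist}(x/h,\ell\Z)\leq\ell/6\}$.
This set is $\ell h$-periodic, and its density $\varrho$ in $h\Z$ is at least $1/6$.
On $E$, the real and imaginary parts of $\zeta$ both have modulus at least $1/2$. Thus
\[
|p_j(t,x)|\geq\tfrac14\qquad\text{for }t\leq T_0,\ x\in E,\ -1\leq j\leq n .
\]
Consequently the function
\[
G(t,x,p):=\mu p+\mu\,\mathbf 1_{\{t\leq T_0\}}\mathbf 1_E(x)\big(\tfrac14-|p|\big)_+
\]
satisfies \eqref{blind}. It also meets the hypotheses of Lemma \ref{L:game}, since $\mu\leq F/4$.

The second term of $G$ does not affect $V_0,\dots,V_n$, but we now show that it does affect $V$.
Let $\chi$ be the $\ell h$-periodic solution of
\[
\mu\nabla^h\chi+\frac\lambda2\Delta^h\chi=\frac\mu8(\varrho-\mathbf 1_E),\qquad\max\chi=0 .
\]
It exists because the operator generates an irreducible, translation invariant walk on a finite cycle, and the right side has mean zero.
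With $y(x):=(\chi(x+h)-\chi(x))/h$, the left side equals
\[
\Big(\frac\lambda{2h}+\frac\mu2\Big)y(x)-\Big(\frac\lambda{2h}-\frac\mu2\Big)y(x-h).
\]
Both coefficients in parentheses are positive. Evaluating at a maximum point of $|y|$ gives $|y|\leq1/8$, and so $|\nabla^h\chi|\leq1/8$.
We include the values of $\nabla^h\chi$ in $B$.

The function $U:=\chi(x)+\frac{\mu\varrho}8(T_0-t)$ then satisfies, for $\tau\leq t\leq T_0$,
\[
\partial_t^\tau U+H(t,x,\nabla^hU)+\frac\lambda2\Delta^hU\geq-\frac{\mu\varrho}8+\frac\mu8(\varrho-\mathbf 1_E)+\frac\mu8\mathbf 1_E=0 .
\]
Since $H(t,x,0)=0$ for $t>T_0$, we have $V(T_0,\cdot)=0\geq U(T_0,\cdot)$. Lemma \ref{L:comp} gives
\[
\sup_xV(0,x)\geq\frac{\mu\varrho T_0}{8}\geq\frac{\mu T}{144}.
\]
On the other hand, $|V_n|=|U_n|\leq\mu T/400$ by \eqref{Kr}. Therefore $\|V_n-V\|_\Omega\geq\mu T/288\geq FT/2016$.

\medskip
The two cases prove the lower bound, with $\gamma_0=10^{-4}$. \qed

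\subsection{Proof of part (b)}
Let $R:=e^{9\kappa/2}$, $A:=\{-1,1\}$, $B:=[-R,R]$, and
\[
L(p)(a,b):=Fb+Fa(p-b),\qquad g(x):=\sum_{m\geq1}e^{-m}\cos mx .
\]
Then $\min_aL(p)(a,b)=Fb-F|p-b|$.
So for $|p|\leq R$ we have $H(p)=Fp$, and $(\alpha,\beta)=(-1,p)$ is a permitted outcome of the improvement step.
We make this choice, and start from $(\alpha_0,\beta_0)=(-1,0)$.
Assume that $hF\leq\lambda$ and $\lambda\tau\leq h^2$.
As long as all gradients lie in $[-R,R]$, the equations are
\begin{equation}\label{linrec}
V(t-\tau,\cdot)=P^FV(t,\cdot),\qquad V_n(t-\tau,\cdot)=P^{-F}V_n(t,\cdot)+2\tau F\,\nabla^hV_{n-1}(t,\cdot),
\end{equation}
where $V_{-1}:=0$.

We solve \eqref{linrec} and then check the gradient bound. For a frequency $m$, put
\[
\gamma:=\lambda\tau/h^2\leq1,\qquad y_0:=1-\gamma(1-\cos mh),\qquad y_1:=\tau Fh^{-1}\sin mh .
\]
The operator $P^{\pm F}$ multiplies $e^{\ii mx}$ by $y_0\pm\ii y_1$. By Pascal's rule, the solution of \eqref{linrec} with terminal value $g$ is
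\begin{equation}\label{series}
V_n(T-k\tau,x)=\re\sum_{m\geq1}e^{-m}e^{\ii mx}\sum_{j=0}^{\min\{n,k\}}\binom kj(2\ii y_1)^j(y_0-\ii y_1)^{k-j}.
\end{equation}
The formula for $V$ is the same, with the full inner sum $(y_0+\ii y_1)^k$. We have
\[
y_0^2+\gamma\sin^2mh=1-\gamma(1-\gamma)(1-\cos mh)^2\leq1,\qquad y_1^2=\frac\kappa K\,\gamma\sin^2mh .
\]
By the Cauchy--Schwarz inequality, each inner sum therefore has modulus at most
\[
(|y_0|+3|y_1|)^k\leq(1+9\kappa/K)^{k/2}\leq R .
\]
Since $\sum_mme^{-m}<1$, all discrete gradients lie in $[-R,R]$. Thus these formulas do give the run of PI and the solution of \eqref{D}.

Now fix $n$ and let $h\to0$, so that $K\to\infty$. For fixed $m$ and $j$,
\[
\binom Kj(2\ii y_1)^j\to\frac{(2\ii FTm)^j}{j!},\qquad(y_0\pm\ii y_1)^{K-j}\to e^{-\lambda Tm^2/2\pm\ii FTm}.
\]
By dominated convergence, the series for $(V-V_n)(0,\cdot)$ converges uniformly on $\R$ to a continuous $2\pi$-periodic function.
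The supremum norm of that function is at least the modulus of each of its Fourier coefficients. Hence, for every $m\geq1$,
\[
\liminf_{h\to0}\|V_n-V\|_\Omega\geq\frac12e^{-m-\lambda Tm^2/2}\,\Big|\sum_{j>n}\frac{(2\ii FTm)^j}{j!}\Big| .
\]
Choose $m=\lceil\sqrt{n/(\lambda T)}\rceil$. Then $m+\lambda Tm^2/2=n/2+O(\sqrt n)$, and $2\sqrt{\kappa n}\leq2FTm=O(\sqrt n)$.
For large $n$, the modulus of the last sum is at least half that of its first term.
By Stirling's formula, the right side is at least
\[
e^{-n/2-O(\sqrt n)}\,(2\sqrt{\kappa n})^n\Big(\frac en\Big)^n=\Big(\frac{4e\kappa}n\Big)^{n/2}e^{-O(\sqrt n)} .
\]
This completes the proof of Theorem \ref{T2}. \qed

\section{Convergence of the discrete equations}\label{S5}

In this section we assume \eqref{M}, \eqref{R} and $\nu_h\leq1$. Constants $C$ depend only on the quantities listed in Theorem \ref{T3}.
From the definition of $H$,
\begin{equation}\label{Hreg}
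|H(t,x,p)-H(s,y,q)|\leq C(1+|p|)\big(|t-s|^{1/2}+|x-y|\big)+\|f\|_\infty|p-q| .
\end{equation}

We use the following consequence of the parabolic Schauder theory \cite[Chapter IV, \S5, and Chapter V, \S8]{LSU}.
\begin{itemize}
\item[(S)] If $\Sigma_i\geq c_0>0$ and $\|g\|_{C^3}<\infty$, then $v$ is a classical solution. The derivatives $\partial_tv$, $\nabla v$, $D^2v$ are continuous on $[0,T]\times\R^d$, and are bounded by a constant of the type described in Theorem \ref{T3}(a).
\end{itemize}
The bound follows from the linear estimate and interpolation, since by \eqref{Hreg} a parabolic H\"older norm of $H(\cdot,\cdot,\nabla v)$ grows at most linearly in the same norm of $\nabla v$.

\subsection{The non-degenerate case}

\begin{proof}[Proof of Theorem \ref{T3}(a)]
By \eqref{M}, $\tau\leq h^2/c_0$. By (S) and interpolation, $\nabla v$ is Lipschitz in $x$ and $\frac12$-H\"older in $t$.
We show that $v$ satisfies \eqref{D} up to an error $C(h+\nu_h)$.
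The theorem then follows from Lemma \ref{L:comp}, applied to $v\pm C(h+\nu_h)(T-t)$.

Fix $(t_0,x_0)\in\Omega$ with $t_0\geq\tau$. Let $\bar M_i:=\Sigma_i(t_0,x_0)$, $H_0:=H(t_0,x_0,\nabla v(t_0,x_0))$, and
\[
\cL:=\frac12\sum_i\bar M_i\partial_{x_i}^2,\qquad Q_s:=e^{s\cL},\qquad P:=I+\frac\tau2\sum_i\bar M_i\Delta_i^h,\qquad w:=v-(T-t)H_0 .
\]
Since $|\nabla^hv-\nabla v|\leq Ch$ and $|\Delta_i^hv|\leq C$, it suffices to prove that
\begin{equation}\label{trunc}
|Pw(t_0,\cdot)(x_0)-w(t_0-\tau,x_0)|\leq C\tau h .
\end{equation}
We have $\partial_tw+\cL w=-\Phi$, where
\[
\Phi:=H(t,x,\nabla v)-H_0+\frac12\sum_i(\Sigma_i-\bar M_i)\partial_{x_i}^2v,\qquad|\Phi(t,x)|\leq C\big(|t-t_0|^{1/2}+|x-x_0|\big).
\]
By Duhamel's formula, $w(t_0-\tau,x_0)$ differs from $Q_\tau w(t_0,\cdot)(x_0)$ by at most $C\tau^{3/2}\leq C\tau h$, and
\[
w(t_0,\cdot)=Q_{T-t_0}g+\int_0^{T-t_0}\phi_s\,ds,\qquad\phi_s:=Q_s\Phi(t_0+s,\cdot).
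\]

It remains to apply $P-Q_\tau$ to the last formula.
These two operators average against symmetric laws with the same covariance, whose absolute moments of order $k=3,4,5$ are at most $C\tau h^{k-2}$.
Taylor's formula gives $|(P-Q_\tau)Q_{T-t_0}g|\leq C\tau h$.
Differentiating the Gaussian kernel, we find
\[
|D^k\phi_s(x)|\leq Cs^{-k/2}\big(\sqrt s+|x-x_0|\big)\qquad(0\leq k\leq4).
\]
For $s\geq h^2$, the case $k=4$ and Taylor's formula give $|(P-Q_\tau)\phi_s(x_0)|\leq C\tau h^2s^{-3/2}$.
For $s<h^2$, the case $k=0$ gives $|(P-I)\phi_s(x_0)|\leq C\tau/h\leq C\tau s^{-1/2}$, while
\[
|(Q_\tau-I)\phi_s(x_0)|\leq\int_0^\tau\big|\cL Q_{s+r}\Phi(t_0+s,\cdot)(x_0)\big|\,dr\leq C\int_0^\tau(s+r)^{-1/2}dr\leq C\tau s^{-1/2}.
\]
Since $\int_0^\infty\min\{s^{-1/2},h^2s^{-3/2}\}\,ds=4h$, we obtain \eqref{trunc}.
\end{proof}

\subsection{Gaussian approximation over short times}
For random vectors $X,Y$, let $\cW(X,Y)$ be the quadratic Wasserstein distance between their laws, that is, the minimum of $(\E|X'-Y'|^2)^{1/2}$ over all couplings $(X',Y')$.
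We need the Benamou--Brenier inequality \cite{BB}, \cite[Theorem 8.3.1]{AGS}.
It states that if $(\rho_r)_{0\leq r\leq1}$ is a weakly continuous curve of positive probability densities with finite second moments, and $\partial_r\rho_r={\rm div}\,J_r$, then
\begin{equation}\label{BB}
\cW(\rho_0,\rho_1)^2\leq\int_0^1\!\!\int_{\R^d}\frac{|J_r|^2}{\rho_r}\,dx\,dr .
\end{equation}
For $y\in[0,\infty)^d$, we write $\Gamma(y)$ for a centered Gaussian vector with covariance ${\rm diag}(y)$, independent of any random vector to which it is added.

The first lemma replaces one step of the scheme by a Gaussian step. No lower bound on $M_i$ or $\bar M_i$ is needed.

\begin{lemma}\label{L:one}
Let $\xi$ have the law \eqref{step}. Let $\bar M_i\geq0$ and $s_i\geq h$, with $\tau\bar M_i\leq h^2$, and write $s^2=(s_i^2)_i$. Then
\[
\cW\big(\xi+\Gamma(s^2),\,\Gamma(s^2+\tau\bar M)\big)\leq C_d\,\Theta,\qquad
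\Theta:=\tau\sum_{i=1}^d\Big(|\mu_i|+\frac{|M_i-\bar M_i|}{s_i}+\frac{h^2\bar M_i}{s_i^3}\Big),
\]
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
In this proof, constants depend only on $d$.
For $r\in[0,1]$, let $\varphi=\varphi_r$ be the density of $\Gamma(s^2+(1-r)\tau\bar M)$, and put
\[
\cA:=\frac\tau2\sum_iM_i\Delta_i^h-\tau\mu\cdot\nabla^h,\qquad\rho_r:=\varphi_r+r\cA\varphi_r=(1-r)\varphi_r+r\,\E\varphi_r(\cdot-\xi).
\]
Then $\rho_r$ is a curve of probability densities joining the two laws in the statement.
Introduce the averages
\[
A_i\psi:=\frac12\int_{-1}^1\psi(\cdot+uhe_i)\,du,\qquad A_i'\psi:=\int_{-1}^1(1-|u|)\,\psi(\cdot+uhe_i)\,du,
\]
so that $\nabla_i^h=\partial_iA_i$ and $\Delta_i^h=\partial_i^2A_i'$.
Since $\partial_r\varphi=-\frac\tau2\sum_i\bar M_i\partial_i^2\varphi$, we have $\partial_r\rho_r={\rm div}\,J$, where
\begin{equation}\label{flux}
J_i=-\tau\mu_iA_i\varphi+\frac\tau2(M_i-\bar M_i)A_i'\partial_i\varphi+\frac\tau2\bar M_i(A_i'-I)\partial_i\varphi-\frac{r\tau}2\bar M_i\,\cA\partial_i\varphi .
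\end{equation}

Let $z_i:=x_i\,(s_i^2+(1-r)\tau\bar M_i)^{-1/2}$ and $\Psi(x):=e^{2|z|}\varphi(x)$.
As $s_i\geq h$, shifting $x$ by a vector $y$ with $|y|\leq h$ changes $z$ by at most $1$.
For such $y$, and for multi-indices $k$ of order at most $3$, it follows that
\[
|\partial^k\varphi(x+y)|\leq C\,\Psi(x)\prod_is_i^{-k_i},\qquad\rho_r(x)\geq e^{-|z|-1/2}\varphi(x).
\]
The kernel of $A_i'$ is even, so $|(A_i'-I)\partial_i\varphi|\leq Ch^2s_i^{-3}\Psi$.
Hence each of the first three terms in \eqref{flux} is bounded by $C\Theta\Psi$.
The fourth is bounded by
\[
C\tau\,\Psi\sum_{j}\frac{\tau\bar M_i}{s_i}\Big(\frac{|\mu_j|}{s_j}+\frac{|M_j-\bar M_j|}{s_j^2}+\frac{\bar M_j}{s_j^2}\Big).
\]
For the first two terms in parentheses, we use $\tau\bar M_i\leq h^2\leq s_is_j$.
For the third, we distinguish the cases $s_i\leq s_j$ and $s_j\leq s_i$ to get
\[
\frac{\tau\bar M_i\bar M_j}{s_is_j^2}\leq h^2\Big(\frac{\bar M_i}{s_i^3}+\frac{\bar M_j}{s_j^3}\Big).
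\]
Thus $|J|\leq C\Theta\Psi$, and
\[
\int\frac{|J|^2}{\rho_r}\,dx\leq C\Theta^2\int e^{5|z|}\varphi\,dx\leq C\Theta^2 .
\]
The lemma follows from \eqref{BB}.
\end{proof}

From now on let
\[
\delta:=h+\tau+\nu_h\leq3 .
\]
Note that $h\leq\delta$ and $h\leq\sqrt\delta$.

\begin{proposition}\label{P:block}
Let $(t,x)\in\Omega$ and $t_k:=t+k\tau$. Let $m\geq1$ satisfy $t_m\leq T$ and $m\tau\leq2\delta$.
Let $\mu(s,z)\in\cC(s,z)$ for each $(s,z)\in\Omega$.
Consider the Markov chain with $X_0=x$ whose step $X_{k+1}-X_k$ has the law \eqref{step}, with $M_i=\Sigma_i^h(t_{k+1},X_k)$ and $\mu=\mu(t_{k+1},X_k)$. Then
\[
\max_{k\leq m}\E|X_k-x|^4\leq C\delta^2,\qquad\cW\big(X_m-x,\ \Gamma(m\tau\bar M)\big)\leq C\delta,
\]
where $\bar M_i:=\Sigma_i(t,x)$.
\end{proposition}

\begin{proof}
The function $\psi(z):=(\delta+|z|^2)^2$ satisfies $|\nabla\psi(z)|+|D^2\psi(z+y)|\leq C\psi(z)/\delta$ for $|y|\leq h$.
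Each step has conditional mean and second moment $O(\tau)$. Hence
\[
\E\psi(X_{k+1}-x)\leq(1+C\tau/\delta)\,\E\psi(X_k-x),
\]
which gives the first claim.

By \eqref{R} and the first claim, $D:=|\sigma_i(t_{k+1},X_k)-\sigma_i(t,x)|$ satisfies $\E D^4\leq C\delta^2$ for $k<m$.
Since $|\Sigma_i^h(t_{k+1},X_k)-\bar M_i|\leq\nu_h+2\bar M_i^{1/2}D+D^2$, we get
\begin{equation}\label{osc}
\big(\E|\Sigma_i^h(t_{k+1},X_k)-\bar M_i|^2\big)^{1/2}\leq C\big(\delta+(\delta\bar M_i)^{1/2}\big).
\end{equation}
Define
\[
s_{i,l}^2:=\delta^2+l\tau\bar M_i,\qquad Z_k:=X_k-x+\Gamma\big((s_{i,m-k}^2)_i\big)\qquad(0\leq k\leq m).
\]
Both $\cW(Z_0,\Gamma(m\tau\bar M))$ and $\cW(Z_m,X_m-x)$ are at most $\sqrt d\,\delta$.

By \eqref{M}, $\tau\bar M_i\leq h^2\leq\delta^2$.
To compare $Z_k$ with $Z_{k+1}$, we condition on $X_k$, which takes finitely many values, and apply Lemma \ref{L:one} with $s_i=s_{i,l}$, where $l=m-k-1$.
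Combining the conditional couplings and using \eqref{osc}, we obtain
\[
\cW(Z_k,Z_{k+1})\leq C\tau\sum_{i=1}^d\Big(1+\frac{\delta+(\delta\bar M_i)^{1/2}}{s_{i,l}}+\frac{h^2\bar M_i}{s_{i,l}^3}\Big).
\]
We sum over $0\leq l<m$. The first term contributes at most $Cm\tau\leq C\delta$.
Since $s_{i,l}\geq\delta$ and $s_{i,l}^2\geq(l+1)\tau\bar M_i$,
\[
\sum_{l=0}^{m-1}\tau\,\frac{\delta+(\delta\bar M_i)^{1/2}}{s_{i,l}}\leq m\tau+\sqrt{\delta\tau}\sum_{l=0}^{m-1}\frac1{\sqrt{l+1}}\leq m\tau+2\sqrt{\delta m\tau}\leq5\delta .
\]
Finally, separating the term $l=0$,
\[
\sum_{l=0}^{m-1}\frac{h^2\tau\bar M_i}{s_{i,l}^3}\leq\frac{h^4}{\delta^3}+h^2\int_{\delta^2}^\infty u^{-3/2}\,du\leq3\delta .
\]
The triangle inequality for $\cW$ gives the second claim.
\end{proof}

\subsection{The degenerate case}

\begin{proof}[Proof of Theorem \ref{T3}(b)]
By comparison, $V$ and $v$ are $1$-Lipschitz functions of $g$ in the supremum norm.
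Mollification does not increase $\|g\|_\infty$ or $\Lip(g)$, so we may assume that $\|g\|_{C^3}<\infty$.

For $\eps\in(0,\delta]$, let $v^\eps$ solve \eqref{HJ} with $\sigma_i$ replaced by $\sigma_i^\eps:=(\sigma_i^2+\eps)^{1/2}$.
These coefficients are bounded and satisfy \eqref{R} uniformly in $\eps$.
By (S), $v^\eps$ is a classical solution with bounded derivatives.
By the stability of viscosity solutions \cite[Section 6]{CIL}, $v^\eps\to v$ locally uniformly as $\eps\to0$.
We use the smoothness of $v^\eps$ only to apply It\^o's formula. No constant below depends on $\eps$ or on $\|g\|_{C^3}$.

For a grid time $t$ and a number $\Lambda\geq\delta^{-1/2}$, we say that $\mathcal I(t,\Lambda)$ holds if
\[
|V(t,x)-v^\eps(t,y)|\leq\Lambda\big(|x-y|^2+\delta\big)\qquad\text{for all }x\in h\Z^d,\ y\in\R^d .
\]
We claim that, for grid times $t<t'$ with $t'-t=m\tau\leq2\delta$,
\begin{equation}\label{induct}
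\mathcal I(t',\Lambda)\quad\Longrightarrow\quad\mathcal I\big(t,(1+C\delta)\Lambda\big).
\end{equation}
To prove this, fix $x\in h\Z^d$ and $y,p\in\R^d$, and put $\rho:=(|x-y|^2+\delta)^{1/2}$.

\medskip
\noindent\emph{Step 1: linearization at the slope $p$.}
By Lemma \ref{L:lin}, there are $\mu(s,z)\in\cC(s,z)$ with
\[
H(s,z,\nabla^hV)=H(s,z,p)+\mu(s,z)\cdot(\nabla^hV-p)\qquad\text{on }\Omega .
\]
So $\tilde V(s,z):=V(s,z)-p\cdot z$ satisfies $\tilde V(s-\tau,z)=P^{\mu(s,z)}\tilde V(s,\cdot)(z)+\tau H(s,z,p)$.
In terms of the chain of Proposition \ref{P:block},
\begin{equation}\label{repV}
V(t,x)=\E\big[V(t',X_m)-p\cdot(X_m-x)\big]+\tau\sum_{k=0}^{m-1}\E H(t_{k+1},X_k,p).
\end{equation}
Similarly, $H(s,z,\nabla v^\eps)=H(s,z,p)+\mu^\eps\cdot(\nabla v^\eps-p)$, where
\[
\mu^\eps(s,z):=\frac{H(s,z,\nabla v^\eps)-H(s,z,p)}{|\nabla v^\eps-p|^2}\,(\nabla v^\eps-p),
\]
and $\mu^\eps:=0$ where $\nabla v^\eps=p$. This field is Borel and bounded by $\|f\|_\infty$.
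By Girsanov's theorem, the equation
\[
dY_s=\mu^\eps(s,Y_s)\,ds+\sigma^\eps(s,Y_s)\,d\mathsf B_s,\qquad Y_t=y,
\]
has a weak solution, driven by a Brownian motion $\mathsf B$. It\^o's formula for $v^\eps(s,z)-p\cdot z$ gives
\begin{equation}\label{repv}
v^\eps(t,y)=\E\big[v^\eps(t',Y_{t'})-p\cdot(Y_{t'}-y)\big]+\int_t^{t'}\E H(s,Y_s,p)\,ds .
\end{equation}
We have $\E|Y_s-y|^2\leq C\delta$ and $\E|X_k-x|^2\leq C\delta$.
By \eqref{Hreg}, the last terms of \eqref{repV} and \eqref{repv} each differ from $(t'-t)H(t,x,p)$ by at most $C\delta(1+|p|)\rho$.

\medskip
\noindent\emph{Step 2: coupling the endpoints.}
By It\^o's isometry and \eqref{R},
\[
\E\big|Y_{t'}-y-\sigma^\eps(t,y)(\mathsf B_{t'}-\mathsf B_t)\big|^2\leq C\delta^2 .
\]
With $\bar M_i=\Sigma_i(t,x)$, we also have $|\sigma_i^\eps(t,y)-\bar M_i^{1/2}|\leq C|x-y|+\sqrt\eps\leq C\rho$.
Since $\sqrt\delta\leq\rho$, it follows that
\[
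\cW\big(Y_{t'}-y,\Gamma(m\tau\bar M)\big)\leq C\sqrt\delta\,\rho .
\]
By Proposition \ref{P:block}, there is a pair $(X',Y')$, whose marginals are the laws of $X_m$ and $Y_{t'}$, such that
\[
D:=(X'-x)-(Y'-y)\qquad\text{satisfies}\qquad\E|D|^2\leq C\delta\rho^2 .
\]
The constant does not depend on $p$.

\medskip
\noindent\emph{Step 3: choice of $p$.}
The first expectations in \eqref{repV} and \eqref{repv} depend only on the laws of $X_m$ and $Y_{t'}$, so we may evaluate them with $(X',Y')$.
Since $X'-Y'=x-y+D$, the hypothesis $\mathcal I(t',\Lambda)$ gives
\[
\pm\big(V(t,x)-v^\eps(t,y)\big)\leq\E\Big[\Lambda\big(|x-y+D|^2+\delta\big)\mp p\cdot D\Big]+C\delta(1+|p|)\rho .
\]
Take $p=\pm2\Lambda(x-y)$. The terms linear in $D$ cancel.
Moreover, $1+|p|\leq3\Lambda\rho$, because $\Lambda\rho\geq1$. Therefore
\[
\pm\big(V(t,x)-v^\eps(t,y)\big)\leq\Lambda\rho^2+\Lambda\,\E|D|^2+C\delta\Lambda\rho^2\leq(1+C\delta)\Lambda\rho^2 .
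\]
This proves \eqref{induct}.

\medskip
Since $|x-y|\leq\delta^{-1/2}(|x-y|^2+\delta)$, the statement $\mathcal I(T,(1+C_1)\delta^{-1/2})$ holds.
Every grid time can be reached from $T$ in at most $T/\delta+1$ blocks, each of length at most $\lceil\delta/\tau\rceil\tau\leq2\delta$.
By \eqref{induct}, $\mathcal I(t,C\delta^{-1/2})$ holds for all grid times $t$.
Taking $y=x$ and letting $\eps\to0$, we obtain $\|V-v\|_\Omega\leq C\sqrt\delta$.
\end{proof}

We close with two examples which show that the orders in Theorem \ref{T3} are optimal. Both are linear, with $d=1$ and $g=0$.

\begin{ex}\label{E1}
Let $\sigma=1$, $f=0$ and $c(x)=h(1-\cos(2\pi x/h))$.
The hypotheses of part (a) hold with constants independent of $h$.
Since $c$ vanishes on the grid, $V=0$. On the other hand,
\[
v(0,0)=h\int_0^T\big(1-e^{-2\pi^2s/h^2}\big)\,ds\geq Th-\frac{h^3}{2\pi^2}.
\]
So no bound $o(h)$ holds with a constant of the type described in Theorem \ref{T3}.
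\end{ex}

\begin{ex}\label{E2}
Let $\sigma=0$, $f(x)=\max\{-1,\min\{x,1\}\}$ and $c=|f|$. Assume $K\geq2$ and $\nu_h\leq1$.
Condition \eqref{M} forces $\nu_h\geq h$.
The characteristic issued from the origin stays there, so $v(0,0)=0$.
For the chain with drift $f$ started at $0$, we have $V(0,0)=\tau\sum_{k<K}\E\,c(X_k)$.

Since $xf(x)\geq0$, we have $\E X_k^2\geq k\tau\nu_h$.
The function $\psi(z)=(\nu_h+z^2)^2$ satisfies $|f(z)\psi'(z)|+\nu_h|\psi''(z+y)|\leq C\psi(z)$ for $|y|\leq h$.
Hence $\E\psi(X_{k+1})\leq(1+C\tau)\E\psi(X_k)$, and $\E X_k^4\leq C\nu_h^2$ for $k\leq K$.
The Paley--Zygmund inequality now gives $\E\,c(X_k)\geq\sqrt{\nu_h}/C$ for $K/2\leq k<K$. Consequently,
\[
V(0,0)-v(0,0)\geq\sqrt{\nu_h}/C\geq\sqrt h/C,
\]
with $C=C(T)$. Thus no admissible choice of $\tau$ and $\nu_h\leq1$ improves the order $1/2$ in part (b).
\end{ex}

\end{document}
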